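# A randomly perturbed inexact generalized Newton method for Lipschitz equations without semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** The local convergence theory of the perturbed inexact generalized Newton method assumes BD-regularity and a semismoothness estimate at the solution. We show that, if the linearization point is displaced at random, both conditions are needed only on sets of density one at the solution. For every locally Lipschitz map $F$ of $R^n$ and almost every $y$, the weakened conditions hold at all solutions of $F(x)=y$, provided that the classical Jacobian is used where it exists. For such $y$ the method, guarded by a residual test and a step bound, converges locally with probability one. The convergence is R-linear for every forcing bound below one and R-superlinear for vanishing forcing terms. At BD-regular solutions the guard may be omitted, and the probability of failure then vanishes faster than any power of the initial error. Finally, we construct a strongly monotone Lipschitz function for which, for a set of right-hand sides of positive measure, the unperturbed Newton method cycles from a set of starting points of upper density one at the solution.

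**Keywords** Nonsmooth equations · Inexact generalized Newton method · Random perturbation · B-differential · Lebesgue point · Superlinear convergence

**Mathematics Subject Classification** 65H10 · 49M15 · 49J52

## 1 Introduction

Let $D\subset R^n$ be open and let $F:D\to R^n$ be locally Lipschitz. We study the equation
$$F(x)=0 \tag{1}$$
near a solution $x^*$.

The generalized Newton method of Qi [16] and Qi and Sun [18] sets $x^{(k+1)}=x^{(k)}+s^{(k)}$, where
$$V_ks^{(k)}=-F(x^{(k)}),\qquad V_k\in\partial_BF(x^{(k)}).$$
Martínez and Qi [15] combined it with the inexact Newton method of Dembo, Eisenstat and Steihaug [7]. Following the smooth theory of Cătinaş [4], Śmietański [21] analyzed the perturbed form
$$(V_k+\tilde V_k)s^{(k)}=-F(x^{(k)})+\tilde F(x^{(k)})+\tilde r_k. \tag{2}$$
His main result [21, Theorem 3] assumes that $F$ is BD-regular at $x^*$ and that
$$\sup_{W\in\partial_BF(z)}\|F(z)-W(z-x^*)\|=o(\|z-x^*\|)\quad\text{as }z\to x^*. \tag{3}$$
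It gives local linear convergence if $\|V_ks^{(k)}+F(x^{(k)})\|\le\eta_k\|F(x^{(k)})\|$ with $\eta_k\le\bar\eta$, and superlinear convergence if also $\eta_k\to0$. The result is stated for every $\bar\eta<1$. Its proof uses $L\mu\bar\eta<1$, where $L$ is a Lipschitz constant and $\mu$ bounds $\|V_k^{-1}\|$.

Condition (3) is not a technicality. Kummer [14] found a Lipschitz equation on which Newton's method cycles from almost every starting point. Uniform invertibility and an estimate of type (3) are essentially necessary for the superlinear convergence of all inexact Newton sequences [13, Chapter 10]. Semismoothness holds for tame maps [2], and some form of it is retained in later developments. These include the semismooth* method [11], the method of Charisopoulos and Davis [5], which replaces invertibility by an error bound, and recent lazy and stochastic Newton methods [1, 8]. A general Lipschitz map, however, can violate (3) at every point.

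Semismoothness can be avoided by replacing the Jacobians with secant or smoothed matrices, under suitable differentiability or consistency assumptions [6, 12, 17]. Also, forward differences with step $\|F(x)\|$ plainly work when $F'(x^*)$ exists and is nonsingular. Our question is whether the Jacobians themselves can be used without (3) and without BD-regularity.

We answer it with a particular random perturbation in (2). We linearize $F$ at a point drawn uniformly from the ball with center $x^{(k)}$ and radius $\sigma\|F(x^{(k)})\|$, where $\sigma>0$ is arbitrary and fixed. Evaluating derivatives at random nearby points is an idea from gradient sampling [3]. The results are as follows.

- BD-regularity and (3) may be replaced by their versions on sets of density one, with the same bound $L\mu\bar\eta<1$. The method then converges locally with probability one when it is guarded, and its rates are R-linear or R-superlinear (Theorem 5). Under the hypotheses of [21], the conclusions of [21] are recovered.
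- For almost every right-hand side no hypothesis beyond local Lipschitz continuity is needed, and every $\bar\eta<1$ is admissible (Corollary 6). Here the classical Jacobian must be used where it exists.
- Given a local error bound, the density condition is also necessary for superlinear contraction in probability (Theorem 8).
- Without the perturbation the almost-everywhere result is false, even for strongly monotone equations and most starting points at suitable scales (Theorem 10).

To our knowledge these results are new.

Section 2 contains the assumptions and the relations between them. Section 3 proves the convergence theorems. Section 4 shows that the perturbation cannot be removed. Section 5 gives an application in optimization.

## 2 Preliminaries

We use the Euclidean norm and its operator norm. The closed ball with center $x$ and radius $t$ is $N(x,t)$, and $|E|$ is the Lebesgue measure of $E$. The number $L$ is a Lipschitz constant of $F$ in a neighborhood of $x^*$, and all balls about $x^*$ are taken inside that neighborhood.

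The B-differential $\partial_BF(z)$ is the set of limits of $F'(z_i)$, where $z_i\to z$ and $F$ is differentiable at each $z_i$. The map $F$ is *BD-regular* at $x^*$ if all matrices in $\partial_BF(x^*)$ are nonsingular.

**Proposition 1** ([15, Proposition 1]) *Let $F$ be BD-regular at $x^*$ and let $\mu>\max\{\|W^{-1}\|:W\in\partial_BF(x^*)\}$. Then $\|W^{-1}\|\le\mu$ for all $z$ near $x^*$ and all $W\in\partial_BF(z)$.*

We fix a Borel selection $V(z)\in\partial_BF(z)$, so that $\|V(z)\|\le L$ near $x^*$. We call it *standard* if $V(z)=F'(z)$ almost everywhere. For a singular matrix we put $\|V(z)^{-1}\|=\infty$.

A measurable set $E$ has *density one* at $x^*$ if $|E\cap N(x^*,t)|/|N(x^*,t)|\to1$ as $t\to0$. It has *upper density one* if the upper limit of this ratio is one.

**Assumption B1** There is $\mu>0$ such that, for every $\gamma>0$, the set
$$G_\gamma=\{z:\ \|V(z)^{-1}\|\le\mu,\ \ \|F(z)-V(z)(z-x^*)\|\le\gamma\|z-x^*\|\}$$
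has density one at $x^*$.

**Assumption B2** The derivative $A=F'(x^*)$ exists and is nonsingular. For every $\gamma>0$, the set $\{z:\|V(z)-A\|\le\gamma\}$ has density one at $x^*$.

**Proposition 2**

(i) *BD-regularity and (3) imply B1, with $\mu$ as in Proposition 1. In this case each $G_\gamma$ is a neighborhood of $x^*$.*

(ii) *B2 implies B1 with any $\mu>\|A^{-1}\|$.*

(iii) *B1 implies that, with $\kappa=2\mu$,*
$$\|x-x^*\|\le\kappa\|F(x)\|\quad\text{for all }x\text{ near }x^*. \tag{4}$$

*Proof* Part (i) follows from Proposition 1. For (ii), use the continuity of matrix inversion and
$$\|F(z)-V(z)(z-x^*)\|\le\|F(z)-A(z-x^*)\|+\|V(z)-A\|\,\|z-x^*\|.$$

For (iii), fix $0<\gamma<\min\{1,1/\mu\}$ and put $d=\|x-x^*\|$. The ball $N(x,\gamma d)$ fills a fixed fraction of $N(x^*,(1+\gamma)d)$. For small $d$ it therefore contains some $z\in G_\gamma$. Then $(1-\mu\gamma)\|z-x^*\|\le\mu\|F(z)\|$, so
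$$(1-\mu\gamma)(1-\gamma)d\le\mu\|F(x)\|+\mu L\gamma d.$$
A sufficiently small $\gamma$ gives (4). □

**Proposition 3** *Let $V$ be standard. For almost every $y\in R^n$, the map $F-y$ satisfies B2 at every solution of $F(x)=y$.*

*Proof* We use four classical facts [9]: Rademacher's theorem, the Lebesgue differentiation theorem, the preservation of null sets by locally Lipschitz maps of $R^n$, and the inequality $|F(S)|\le\int_S|\det F'|$ from the area formula.

Let $S_1$ consist of the points $x$ at which $F$ is not differentiable, or at which the mean of $\|F'(\cdot)-F'(x)\|$ over $N(x,t)$ does not tend to zero. Then $|S_1|=0$, so $|F(S_1)|=0$. For $S_2=\{x\notin S_1:\det F'(x)=0\}$ the area formula gives $|F(S_2)|=0$. If $y\notin F(S_1\cup S_2)$, every solution lies outside $S_1\cup S_2$, and Chebyshev's inequality gives B2. □

**Remark** B1 allows a kink, oscillating Jacobians and singular Jacobians at the same solution. For example, let $F_1$ satisfy the hypotheses of [21]. Let $F_2$ be Lipschitz with $F_2(z)=o(\|z-x^*\|)$, and let $\{z:\|F_2'(z)\|\le\gamma\}$ have density one for every $\gamma>0$. Then $F_1+F_2$ satisfies B1 for a standard selection, however large $F_2'$ is on a set of density zero.

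## 3 Convergence of the randomly perturbed inexact generalized Newton method

Fix $\sigma>0$ and write $f_k=\|F(x^{(k)})\|$. If $f_k=0$, all later iterates are set equal to $x^{(k)}$. Otherwise we draw $\xi_k$ uniformly from $N(0,1)$, independently of the past, and put
$$z^{(k)}=x^{(k)}+\sigma f_k\xi_k.$$
If $V(z^{(k)})$ is nonsingular, we compute any point $w^{(k)}$ such that
$$r_k=F(z^{(k)})+V(z^{(k)})(w^{(k)}-z^{(k)}),\qquad \|r_k\|\le\eta_kf_k. \tag{5}$$
We consider two versions of the method.

- The *plain method* sets $x^{(k+1)}=w^{(k)}$.
- The *guarded method* sets $x^{(k+1)}=w^{(k)}$ if this point is defined, belongs to $D$, and satisfies
$$\|w^{(k)}-x^{(k)}\|\le\sqrt{f_k},\qquad\|F(w^{(k)})\|\le f_k.$$
Otherwise it sets $x^{(k+1)}=x^{(k)}$.

The step $w^{(k)}-x^{(k)}$ has the form (2), with $\tilde r_k=r_k$ and
$$\tilde V_k=V(z^{(k)})-V_k,\qquad \tilde F(x^{(k)})=F(x^{(k)})-F(z^{(k)})+V(z^{(k)})(z^{(k)}-x^{(k)}).$$
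Further perturbations of the matrix or of the right-hand side are absorbed in $r_k$, as in [21, (12)]. For $\sigma=0$ the plain method is the method of [21].

The numbers $\eta_k$ and the points $w^{(k)}$ may depend measurably on everything except future samples. Formally, there is a filtration $(\mathcal F_k)$ such that $\xi_k$ is independent of $\mathcal F_k$ and $\xi_k,\eta_k,w^{(k)}$ are $\mathcal F_{k+1}$-measurable. In particular, the residual may be chosen adversarially after $\xi_k$ is known.

In this section we put
$$c=L\mu\ \text{ under B1},\qquad c=1\ \text{ under B2}.$$
In both cases $c\ge1$.

**Lemma 4** *Assume B1 or B2, and let $0<\varepsilon<1$. There are $t>0$ and a Borel set $G$ with the following properties whenever $0<\|x-x^*\|\le t$ and $f=\|F(x)\|$.*

(a) *At least the fraction $1-\varepsilon$ of the ball $N(x,\sigma f)$ lies in $G$.*

(b) *Let $z\in G\cap N(x,\sigma f)$. Then $\|V(z)^{-1}\|\le\mu$. If $r=F(z)+V(z)(w-z)$ satisfies $\|r\|\le\eta f$ with $\eta\le1$, then $w\in D$ and*
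$$\|V(z)(w-x^*)-r\|\le\varepsilon f,\qquad\|w-x\|\le\sqrt f,\qquad\|F(w)\|\le(c\eta+\varepsilon)f. \tag{6}$$

*Proof* Choose $\gamma>0$ so small that $\gamma'=(\kappa+\sigma)\gamma$ satisfies $\gamma'+4\mu\gamma\le\varepsilon$ and $L\mu\gamma'\le\varepsilon$. Under B1 put $G=G_\gamma$. Under B2 put $G=G_\gamma\cap\{z:\|V(z)-A\|\le\gamma\}$. In both cases $G$ has density one at $x^*$.

By (4), $N(x,\sigma f)\subset N(x^*,(\kappa+\sigma)f)$. The ratio of the volumes of these balls does not depend on $x$. This gives (a) for small $t$.

For (b), we have
$$V(z)(w-x^*)-r=V(z)(z-x^*)-F(z),$$
and the right-hand side has norm at most $\gamma'f$. Hence
$$\|w-x^*\|\le\mu(\eta+\gamma')f\le2\mu f.$$
Consequently $w\in D$ and $\|w-x\|\le4\mu f\le\sqrt f$ for small $t$. Moreover, $\|F(w)\|\le L\mu(\eta+\gamma')f$, which proves (6) under B1.

Under B2, decrease $t$ so that $\|F(w)-A(w-x^*)\|\le\gamma\|w-x^*\|$. Then
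$$\|F(w)\|\le\|V(z)(w-x^*)\|+2\gamma\|w-x^*\|\le(\eta+\gamma'+4\mu\gamma)f.\qquad\square$$

We need two standard facts about martingales [22]. A nonnegative supermartingale $X_k$ is almost surely bounded, and $P(\sup_kX_k\ge a)\le EX_0/a$. The averages of uniformly bounded martingale differences tend to zero almost surely.

A set of indices has *asymptotic density zero* if it contains $o(k)$ of the first $k$ integers. We can now state the main result.

**Theorem 5** *Assume B1 or B2. Let $\sigma>0$ and $0\le\eta_k\le\bar\eta$, where $c\bar\eta<1$.*

(i) *For every $x^{(0)}$ sufficiently close to $x^*$, the guarded method converges to $x^*$ with probability one.*

(ii) *If $F$ is also BD-regular at $x^*$, then for every $p\ge1$ there is $C_p$ such that the plain method is well defined and converges to $x^*$ with probability at least $1-C_p\|x^{(0)}-x^*\|^p$.*

(iii) *In both cases the following holds almost surely on the event of convergence to $x^*$. For every $\varepsilon>0$,*
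$$f_{k+1}\le(c\eta_k+\varepsilon)f_k \tag{7}$$
*for all $k$ outside a set of asymptotic density zero, and*
$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le c\,\limsup_{k\to\infty}\eta_k. \tag{8}$$
*Thus the convergence is R-linear, and it is R-superlinear if $\eta_k\to0$.*

*Proof* Choose $\rho>0$ such that (4) holds on $N(x^*,\rho)$. In case (ii), we also require that $\|V(z)^{-1}\|\le\mu'$ on this ball for some $\mu'$, which is possible by Proposition 1.

First we bound the effect of an arbitrary sample. We claim that there are $b_0>0$ and $M\ge1$ such that, if $x^{(k)}\in N(x^*,\rho)$ and $f_k\le b_0$, then the iteration is well defined and
$$x^{(k+1)}\in N(x^*,\rho),\qquad f_{k+1}\le Mf_k. \tag{9}$$
Indeed, $\|z^{(k)}-x^*\|\le(\kappa+\sigma)f_k$. For the guarded method, $\|x^{(k+1)}-x^*\|\le\kappa f_k+\sqrt{f_k}$, and we may take $M=1$. For the plain method, (5) and $\|F(z^{(k)})\|\le(1+\sigma L)f_k$ give
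$$\|x^{(k+1)}-x^{(k)}\|\le\big(\sigma+\mu'(2+\sigma L)\big)f_k.$$
The claim follows from (4) and Lipschitz continuity.

Now fix $p\ge1$ and $q\in(c\bar\eta,1)$. Choose $\varepsilon>0$ with
$$(c\bar\eta+\varepsilon)^p+\varepsilon M^p\le q^p.$$
Take $t$ and $G$ from Lemma 4 and put $b=\min\{b_0,t/\kappa\}$. Suppose that $x^{(0)}\in N(x^*,\rho)$ and $f_0\le b$. Let $\tau$ be the first index with $f_k>b$.

If $k<\tau$, $f_k>0$ and $z^{(k)}\in G$, then by (6) the point $w^{(k)}$ is accepted and $f_{k+1}\le(c\eta_k+\varepsilon)f_k$. By Lemma 4(a) and (9),
$$E[f_{k+1}^p\mid\mathcal F_k]\le q^pf_k^p\quad\text{on }\{k<\tau\}.$$
Therefore $X_k=q^{-p(k\wedge\tau)}f_{k\wedge\tau}^p$ is a nonnegative supermartingale. It follows that
$$P(\tau<\infty)\le(f_0/b)^p\le(L/b)^p\|x^{(0)}-x^*\|^p.$$
On $\{\tau=\infty\}$ we have $f_k=O(q^k)$ almost surely, so $x^{(k)}\to x^*$ by (4). This proves (ii), since the bound is trivial for more distant starting points once $C_p$ is enlarged. For the guarded method $f_k$ does not increase, so $\tau=\infty$ always. This proves (i).

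For (iii), let $0<\varepsilon<(1-c\bar\eta)/2$, and take the corresponding $t$ and $G$. Let $I_k$ be the indicator of the event that $x^{(k)}$ is defined, $0<\|x^{(k)}-x^*\|\le t$ and $z^{(k)}\notin G$. Then $E[I_k\mid\mathcal F_k]\le\varepsilon$. Hence, almost surely,
$$\limsup_{k\to\infty}\frac1k\sum_{j<k}I_j\le\varepsilon. \tag{10}$$
On the event of convergence, for all large $k$, inequality (7) holds if $I_k=0$, and (9) holds if $I_k=1$. Put $\eta^*=\limsup\eta_k$. Since $c\eta^*+2\varepsilon<1\le M$, we obtain
$$\limsup_{k\to\infty}f_k^{1/k}\le(c\eta^*+2\varepsilon)^{1-\varepsilon}M^\varepsilon.$$
Let $\varepsilon\to0$ along a sequence. Together with (4), this gives (8).

Finally, an index that violates (7) for some $\varepsilon$ also violates it for every smaller one. By (10), the set of such indices has asymptotic density zero. □

**Remark** Under the hypotheses of [21], the set $G_\gamma$ is a neighborhood of $x^*$, so no sample is exceptional. By (6), every step taken close to $x^*$ then satisfies
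$$\|x^{(k+1)}-x^*\|\le L\mu(\eta_k+\varepsilon)\|x^{(k)}-x^*\|.$$
We recover with certainty the Q-linear and Q-superlinear convergence proved in [21].

Proposition 3 now removes both hypotheses, and the restriction on $\bar\eta$, for almost all data.

**Corollary 6** *Let $F:D\to R^n$ be locally Lipschitz and let $V$ be standard. For almost every $y$, the following holds for every solution $x^*$ of $F(x)=y$, every $\sigma>0$ and every $\bar\eta<1$.*

*The guarded method for $F-y$, with $0\le\eta_k\le\bar\eta$, converges to $x^*$ with probability one from all sufficiently close starting points. Almost surely,*
$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\limsup_{k\to\infty}\eta_k.$$
*If $F$ is BD-regular at $x^*$, the same conclusions hold for the plain method with the probability given in Theorem 5(ii).*

*Proof* Apply Theorem 5 under B2. □

The next result gives the counterpart of the residual characterization in [21, Theorem 7]. It also shows how to obtain Q-superlinear convergence. We say that $a_k\to0$ *in density* if, for each $\varepsilon>0$, the set $\{k:|a_k|>\varepsilon\}$ has asymptotic density zero.

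**Corollary 7** *Let the assumptions of Theorem 5 hold.*

(i) *In cases (i) and (ii) of that theorem, almost surely on the event of convergence without finite termination, $\|x^{(k+1)}-x^*\|/\|x^{(k)}-x^*\|\to0$ in density if and only if $\|r_k\|/f_k\to0$ in density.*

(ii) *Let the guarded method use $\lceil\ln(k+2)\rceil$ independent samples at step $k$ and take the accepted point of least residual. From every sufficiently close starting point it converges to $x^*$ almost surely, and (7) holds for all large $k$. If $\eta_k\to0$, the convergence is Q-superlinear or finite.*

*Proof* (i) By (6), for large $k$ with $I_k=0$,
$$\|x^{(k+1)}-x^*\|\le\mu(\|r_k\|+\varepsilon f_k),\qquad\|r_k\|\le L\|x^{(k+1)}-x^*\|+\varepsilon f_k.$$
The quantities $f_k$ and $\|x^{(k)}-x^*\|$ are comparable by (4). Apply (10) and let $\varepsilon\to0$. The indices at which $r_k$ is undefined have asymptotic density zero and do not matter.

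(ii) The proof of convergence is unchanged. The probability that $0<\|x^{(k)}-x^*\|\le t$ and all samples miss $G$ is at most $(k+2)^{\ln\varepsilon}$. This is summable for $\varepsilon<1/e$, so the Borel–Cantelli lemma applies. □

Assumption B1 is exactly what a superlinear step requires. The following theorem is a density analogue of Kummer's characterization [13, Chapter 10].

**Theorem 8** *Suppose that (4) holds with some $\kappa$, and let $\sigma>0$. For $x\ne x^*$, draw $z$ uniformly from $N(x,\sigma\|F(x)\|)$. Let $P_x(\varepsilon,\eta)$ be the probability that $V(z)$ is nonsingular and that*
$$\|F(z)+V(z)(w-z)\|\le\eta\|F(x)\|\quad\text{implies}\quad\|w-x^*\|\le\varepsilon\|x-x^*\|.$$
*Then B1 holds if and only if for every $\varepsilon>0$ there is $\eta>0$ such that $P_x(\varepsilon,\eta)\to1$ as $x\to x^*$.*

*Proof* If B1 holds, take $\eta=\min\{1,\varepsilon/(2L\mu)\}$ and apply Lemma 4 with arbitrarily small tolerances.

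Conversely, let $\eta_1$ correspond to $\varepsilon=1$, and put $d=\|x-x^*\|$. The admissible points $w$ form an ellipsoid with largest semiaxis $\eta_1\|F(x)\|\,\|V(z)^{-1}\|$. If this ellipsoid lies in $N(x^*,d)$, then $\|V(z)^{-1}\|\le\mu:=\kappa/\eta_1$.

Now fix $\gamma,\varepsilon>0$ and consider the exact Newton point $w$. With probability tending to one,
$$\|F(z)-V(z)(z-x^*)\|=\|V(z)(w-x^*)\|\le L\varepsilon d.$$
If both estimates hold, then $z\in G_\gamma$ unless $\|z-x^*\|<L\varepsilon d/\gamma$. The latter event has probability at most $(L\varepsilon\kappa/(\gamma\sigma))^n$. Since $\varepsilon$ is arbitrary, $P(z\in G_\gamma)\to1$ as $x\to x^*$.

Cover the shell $\{t/2\le\|x-x^*\|\le t\}$ by balls of radius $\sigma t/(2\kappa)$ centered in it, with the number of balls independent of $t$. Each of them lies in the sampling ball of its center, whose volume is $O(t^n)$. Hence the part of the shell outside $G_\gamma$ has measure $o(t^n)$. Summing over dyadic shells gives B1. □

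## 4 The perturbation cannot be removed

Kummer's example concerns one particular right-hand side. One might therefore expect the unperturbed Newton method to work for almost every right-hand side, at least from most nearby starting points. We show that it need not.

For a function $\Phi:R\to R$, write
$$\mathcal N_{\Phi,y}(x)=x-\frac{\Phi(x)-y}{\Phi'(x)}.$$
This map is constant on each open interval on which $\Phi$ is affine. All piecewise affine functions below are continuous and have finitely many pieces.

The construction uses slopes close to one to steer the iterates into a set of very small measure. In that set, other slopes drive the iterates away from the solution.

**Lemma 9** *For $0<\varepsilon\le1/20$ there are a piecewise affine function $\Phi$ and finite unions of closed intervals $Z\subset(-4,4)$ and $Y\subset[0,1]$ with the following properties.*

(a) *$\Phi(x)=x$ for $|x|\ge3$. All slopes lie in $[1/4,7/4]$, and outside $Z$ they lie in $[1-\varepsilon,1+\varepsilon]$. Moreover, $|Z|\le\varepsilon$ and $|Y|\ge1/5$.*

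(b) *For every $y\in Y$, the orbit of the point $y$ under $\mathcal N_{\Phi,y}$ is a nonconstant cycle. The function $\Phi$ is affine near each point of the cycle, and all its points other than $y$ lie in the interior of $Z$.*

*Proof* Start with the function that equals $x+\varepsilon$ on $[-2,2]$, equals $x$ for $|x|\ge3$, and is affine on the two remaining intervals. For $y\in[0,1]$ put
$$u(y)=y-\varepsilon,\qquad b_j(y)=u(y)+(-1/2)^j\big(7/2-u(y)\big).$$
Then $b_0=7/2$, and $|b_j(y)|\le1.9$ for $j\ge1$. Each $b_j$ is $3/2$-Lipschitz. Choose $T$ with $4\cdot2^{-T}\le\varepsilon^2/2$, and put $\beta=2^{-T}/50$. For $j\le T$ we have $|b_j(y)-u(y)|\ge100\beta$.

We construct successively finer partitions $\mathcal P_0,\dots,\mathcal P_T$ of $[0,1]$ into intervals, called cells. To each cell $C$ we attach a closed interval $I_C$ with center $a_C$. These intervals will be pairwise disjoint, with total length less than $\beta$. Let $I_C^\circ$ denote the open middle half of $I_C$. We start with $\mathcal P_0=\{[0,1]\}$ and a short interval centered at $7/2$.

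Suppose that $\mathcal P_{j-1}$ is given, and let $\ell$ be the least radius of its intervals $I^\circ_{C'}$. Refine it into cells of length at most $\min\{\beta,\ell/10\}$. For a new cell $C\subset C'\in\mathcal P_{j-1}$, choose $y_C\in C$. Then choose $a_C$ within $\beta$ of $b_j(y_C)$ and outside all earlier intervals, with different points for different cells. This is possible because the earlier intervals have total length less than $\beta$. Put
$$\tau_C=\frac{a_C-u(y_C)}{a_C-a_{C'}}.$$
With $d=b_j(y_C)-u(y_C)$, we have
$$|a_C-u(y_C)-d|\le\beta,\qquad|a_{C'}-u(y_C)+2d|\le\tfrac52\beta.$$
Since $|d|\ge100\beta$, it follows that $\tau_C\in[1/4,1/2]$.

Choose the new intervals $I_C\subset(-2,2)$ short enough to preserve disjointness and the bound on the total length. Give $\Phi$ the slope $\tau_C$ on $I_C^\circ$ and the slope $2-\tau_C$ on the two outer quarters of $I_C$. This leaves its values at $a_C$ and outside $I_C$ unchanged. For $y\in C$ and $x\in I_C^\circ$,
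$$\mathcal N_{\Phi,y}(x)=a_{C'}+\frac{y-y_C}{\tau_C}\in I_{C'}^\circ. \tag{11}$$

Let $Z$ be the union of all the intervals $I_C$. For $C\in\mathcal P_T$ and $y$ in the closure of $C$,
$$|a_C-u(y)|\le3.55\cdot2^{-T}+2\beta\le\varepsilon^2/2.$$
Subdivide each $C\in\mathcal P_T$ into intervals $K=[v,v+\lambda]$, with $\lambda$ less than the radius of $I_C^\circ$. Discard those that meet $Z$. If the subdivision is fine enough, the remaining intervals have total length at least $4/5$.

For each remaining $K$ put $t_K=\varepsilon/(v-a_C)$. The last estimate gives $|t_K-1|\le\varepsilon$. Give $\Phi$ the slope $t_K$ on the left half of $K$ and the slope $2-t_K$ on the right half, keeping its values at the endpoints. Let $Y$ be the union of the intervals $[v+\lambda/8,v+3\lambda/8]$. Then (a) holds.

For $y\in Y\cap K$,
$$\mathcal N_{\Phi,y}(y)=a_C+\frac{y-v}{t_K}\in I_C^\circ.$$
By (11), the next $T$ steps lead to the interval centered at $7/2$. There $\Phi(x)=x$, so the following iterate is $y$. This proves (b). □

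**Theorem 10** *For every $\varepsilon>0$ there are a function $F:R\to R$, with all difference quotients in $[1/5,2]$, and a set $Y^*\subset[0,1]$ with $|Y^*|>1-\varepsilon$, having the following property.*

*For every $y\in Y^*$, there is a set of starting points of upper density one at $x^*=F^{-1}(y)$ from which Newton's method for $F(x)=y$ visits only points of differentiability of $F$ and ends in a nonconstant cycle.*

*Proof* We define piecewise affine functions $F_m$ and finite unions of closed intervals $Z_m$, starting from $F_3(x)=x$ and $Z_3=\emptyset$. At stage $m\ge4$ we choose positive numbers $\varepsilon_m$, $\lambda_m$, $\delta_m$, in this order. We require
$$\sum_m\varepsilon_m<\min\{1/20,\varepsilon/2\},\qquad\lambda_m\le\varepsilon_m,\qquad\varepsilon_l\le2^{-l-1}\delta_m\quad(l>m). \tag{12}$$

*Construction of $F_m$.* Take $\Phi,Z,Y$ from Lemma 9 for $\varepsilon_m$. Divide $[0,1]$ into intervals $J$ of length $\lambda_m$. Call $J$ *free* if it misses $Z_{m-1}$ and $F_{m-1}$ is affine on it. For a free $J$, let $\alpha_J$ be the increasing affine map of $[-4,4]$ onto the central subinterval $J'\subset J$ of length $\lambda_m/m$. Put
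$$F_m=F_{m-1}\circ\alpha_J\circ\Phi\circ\alpha_J^{-1}\quad\text{on }J',$$
and let $F_m=F_{m-1}$ elsewhere. With unions taken over the free intervals, define
$$Z_m=Z_{m-1}\cup\bigcup_J\alpha_J(Z),\qquad Y_m=\bigcup_JF_{m-1}(\alpha_J(Y)).$$
Each $F_m$ maps $[0,1]$ onto itself. By (12), its slopes lie in $[0.95,1.06]$ outside $Z_m$ and in $[1/5,2]$ everywhere.

*Choice of $\lambda_m$.* For $4\le j\le m$, let
$$A_{j,m}=[0,1]\setminus\Big(F_{m-1}(Z_{m-1})\cup\bigcup_{j\le l<m}Y_l\Big).$$
This is a finite union of intervals. As $\lambda_m\to0$, all but a bounded number of the intervals $F_{m-1}(J)$ that meet $A_{j,m}$ lie inside it and come from a free $J$. In each of these, $Y_m$ fills at least the fraction $1/(40m)$. We can therefore choose $\lambda_m$ so that
$$|A_{j,m}\cap Y_m|\ge\frac{|A_{j,m}|}{50m}\qquad(4\le j\le m). \tag{13}$$

*Choice of $\delta_m$.* For $y\in Y_m$ put $p(y)=F_{m-1}^{-1}(y)$. Newton's method is affine invariant, so Lemma 9 shows that $p(y)$ lies on a nonconstant cycle of $\mathcal N_{F_m,y}$. The other points of this cycle are interior to $Z_m$.

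By the compactness of $Y_m$, we can choose $\delta_m\le2^{-m}\lambda_m/(10m)$ such that, for all $y\in Y_m$:

- $F_m$ is affine on $N(p(y),31\delta_m)\subset[0,1]$;
- $F_m$ is affine on $N(\mathcal N_{F_m,y}(p(y)),31\delta_m)$, and this interval lies in $Z_m$.

*The limit function.* We have $|F_l-F_{l-1}|\le2\varepsilon_l$. Also, $|F_l'-F_{l-1}'|\le2\varepsilon_l$ almost everywhere outside $Z_l\setminus Z_{l-1}$, and $|Z_l\setminus Z_{l-1}|\le\varepsilon_l$. Thus $F_m$ converges uniformly to a function $F$ with difference quotients in $[1/5,2]$, and $F_m'\to F'$ in $L^1$ and almost everywhere. By construction, $F=F_m$ on $Z_m$.

By (12), $|F-F_m|\le\delta_m$. Moreover, there is a set $B_m\subset[0,1]$ with $|B_m|\le\delta_m$ such that, on $[0,1]\setminus B_m$, both derivatives exist and $|F'-F_m'|\le\delta_m$. Hence
$$|\mathcal N_{F,y}(x)-\mathcal N_{F_m,y}(x)|\le5\delta_m+25\delta_m=30\delta_m\qquad(x\in[0,1]\setminus B_m,\ y\in[0,1]). \tag{14}$$

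*Cycles of $F$.* Let $y\in Y_m$ come from the free interval $J$, and let $x\in J\setminus J'$. Suppose that none of the three points $x$, $\mathcal N_{F,y}(x)$, $p(y)$ belongs to $B_m$.

Since $\mathcal N_{F_m,y}(x)=p(y)$, estimate (14) places the first iterate within $30\delta_m$ of $p(y)$. A second use of (14) places the second iterate within $30\delta_m$ of $\mathcal N_{F_m,y}(p(y))$. On that interval $F=F_m$ is affine, so the orbit joins the cycle of $F_m$ and follows it to $p(y)$. From $p(y)$, estimate (14) sends it back into the same interval. Thus the orbit is eventually a nonconstant cycle, and $F$ is differentiable at all its points.

*Measure of the exceptions.* For a fixed $x\in[0,1]\setminus B_m$, the map $y\mapsto\mathcal N_{F,y}(x)$ is affine with slope at least $1/2$. Therefore the set
$$S_m=\{(x,y)\in[0,1]^2:\ x\in B_m\text{ or }\mathcal N_{F,y}(x)\in B_m\}$$
has measure at most $3\delta_m$. Let $E_m$ consist of those $y$ for which $p(y)\in B_m$ or the section $\{x:(x,y)\in S_m\}$ has measure greater than $\lambda_m/m$. Then
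$$|E_m|\le2\delta_m+3m\delta_m/\lambda_m\le2^{-m}.$$

For $y\in Y_m\setminus E_m$, all points of $J$ outside a set of measure $2\lambda_m/m$ lead to a cycle. We have $F_m^{-1}(y)\in J'$ and $|x^*-F_m^{-1}(y)|\le5\delta_m$, so $N(x^*,\lambda_m/4)\subset J$. The cycling starting points thus fill at least the fraction $1-4/m$ of this ball.

Finally, $A_{j,m+1}\subset A_{j,m}\setminus Y_m$. By (13) and the divergence of $\sum1/m$, we get $|A_{j,m}|\to0$ for each $j$. Hence almost every $y\in[0,1]\setminus F(\bigcup_mZ_m)$ belongs to infinitely many $Y_m$. Almost every $y$ belongs to only finitely many $E_m$. Since $|F(\bigcup_mZ_m)|\le2\sum\varepsilon_m<\varepsilon$, the set $Y^*$ of those $y$ with both properties is as required. □

**Remark** This function is BD-regular at every point. By Corollary 6, for almost every $y\in Y^*$ the plain method with exact steps and any $\sigma>0$ converges R-superlinearly, with probability tending to one as $x^{(0)}\to x^*$. For $\sigma=0$ and a starting point uniform in $N(x^*,t)$, the lower limit of the probability of convergence as $t\to0$ is zero. So a single random choice of the starting point does not replace the repeated perturbation.

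## 5 Application in optimization

Let $C\subset R^n$ be a nonempty closed convex set, and let $g:R^n\to R$ have a locally Lipschitz gradient. Consider the problem
$$\min_{u\in C}\ g(u)-\langle y,u\rangle. \tag{15}$$
Let $\Pi_C$ be the projection onto $C$. Robinson's normal map [19] is
$$F(x)=\nabla g(\Pi_C(x))+x-\Pi_C(x).$$
A point $u$ is stationary for (15) if and only if $u=\Pi_C(x)$ for a solution $x$ of $F(x)=y$, and then $x=u-\nabla g(u)+y$.

The usual Newton theory for this equation needs semismoothness of the data and a regularity condition at the solution [10]. For a general convex set, $\Pi_C$ need not even be directionally differentiable [20].

**Corollary 11** *Let $V$ be a standard selection for the normal map. For almost every $y$, the following holds at every stationary point $u^*$ of (15). If $x^{(0)}$ is sufficiently close to $u^*-\nabla g(u^*)+y$, the guarded method for $F-y$, with $\sigma>0$ and $\eta_k\le\bar\eta<1$, gives $\Pi_C(x^{(k)})\to u^*$ with probability one. The convergence is R-linear, and it is R-superlinear if $\eta_k\to0$.*

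*Proof* The map $F$ is locally Lipschitz and $\Pi_C$ is nonexpansive. Apply Corollary 6. □

If $C=R^n$ and $g$ is strongly convex, then $F=\nabla g$ is BD-regular everywhere, and the plain method may be used with the probability given in Theorem 5(ii). A primitive of the function in Theorem 10 is such an objective, so the unperturbed Newton method has no comparable guarantee even in this class.

## 6 Conclusions

In [21] the perturbations are errors that the generalized Newton method must tolerate. We have shown that a deliberate random perturbation enlarges the class of equations that the method solves. It replaces the pointwise hypotheses by a condition on sets of density one. For almost every right-hand side this condition holds automatically, and every forcing bound below one is admissible. The cost is one additional value of $F$ per iteration, together with the guard when BD-regularity is absent.

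The results are local, and the size of the neighborhood is not explicit. For a prescribed right-hand side, B1 or B2 remains an assumption, and under B1 alone we retain the restriction $L\mu\bar\eta<1$. With one sample per iteration we obtain R-rates, and Q-rates outside a set of iterations of asymptotic density zero. A logarithmic number of samples gives the Q-rates at all late iterations.
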